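# The switch-off time of sparse optimal controls for semiautonomous neural ODEs: a sharp Diophantine law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long an $\ell^1$-penalised optimal control can remain active on a horizon of length $T$. The dynamics are control-affine and converge exponentially to an autonomous system, as sigmoidal semiautonomous neural ODEs do. The state cost is a positive definite quadratic form and the final state is free. The target is an equilibrium of the limit system, with controllable linearisation, whose undamped modes are semisimple and free of quadratic resonances.

Let $T^*(T)$ be the latest switch-off time among optimal controls of bounded cost, over all initial states and starting times. It is bounded if there are no undamped modes. Otherwise, either $T^*(T)=O(\log T)$ or
$$\limsup_{T\to\infty}\frac{\log T^*(T)}{\log T}=\frac{\nu}{\nu+2}\in\Big[\frac13,1\Big],$$
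where $\nu$ is a Diophantine exponent of the undamped frequencies. The linearisation alone decides which case occurs. For one input and $n\ge2$ badly approximable frequencies, $T^*(T)\asymp T^{(n-1)/(n+1)}$. If the system is also linear and undamped, with a symmetric control bound, a fixed initial state attains this rate. Finally, a controllable linear system with a nontrivial Jordan block on the imaginary axis has $T^*(T)\asymp T$.

## 1. Introduction

Neural ordinary differential equations [1] model dynamics by a vector field given by a neural network. The semiautonomous version (SA-NODE) of [2] has constant weights and time-dependent biases:
$$f(y,t)=\sum_{i=1}^P W_i\circ\sigma(A_i^1y+A_i^2t+B_i).\tag{1}$$

When such a model is controlled, an $\ell^1$ penalty encourages the actuators to switch off. For systems without drift that can reach their target, Esteve-Yagüe and Geshkovski [3] proved that optimal controls vanish after a time bounded independently of the horizon. Their proof reparametrises time, which is not possible with a drift.

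Jha and George [4] announce the same conclusion, together with an exponential turnpike, for controlled SA-NODEs with drift. The available version of [4] consists of an abstract and an introduction, and does not list hypotheses. This leaves two questions. For which drifts is the switch-off time independent of the horizon? How does it grow otherwise?

The answer is arithmetic. An actuator that drives several undamped modes is most efficient when their phases align. Heuristically, a controller that waits for a time $L$ wastes only a fraction $L^{-2/\nu}$ of its fuel, but loses a fraction $L/T$ of the benefit of acting. The two losses balance at $L=T^{\nu/(\nu+2)}$.

**Contributions.** We work with quadratic tracking of an equilibrium that has a controllable linearisation, under the hypotheses of Section 2.

- For nonlinear systems whose undamped modes are semisimple and have no quadratic resonance, we find the *exact upper growth exponent of the worst-case switch-off time*, together with turnpike estimates. Any number of inputs and of stable or unstable modes is allowed, and the data need not be small. There is a gap: if the switch-off time is $o(T^{1/3})$, then it is $O(\log T)$.
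- For linear undamped systems with one input, a symmetric control bound and badly approximable frequencies, *one fixed initial state* attains the sharp rate on all large horizons.
- For linear systems, a Jordan block on the imaginary axis forces *linear growth* in the worst case. The exponent is therefore determined for every controllable linear system. An example shows that a quadratic resonance can have the same effect.

### 1.1. Related literature

Turnpike theory is surveyed in [5]. Besides [3, 4], the closest work is that of Agrachev and Kazandjian [6]. For linear minimum-fuel stabilisation, they show that infinite-horizon optimal controls have compact support when the drift is hyperbolic, and they analyse the free particle and the single oscillator. Related results concern the turnpike in linear hands-off control [7] and sparse infinite-horizon stabilisation [8, 9]. The hyperbolic case of our main theorem is in the spirit of these works.

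Polynomial turnpikes for infinite-dimensional linear-quadratic problems appear in [10]. Systems of oscillators have been studied in time-optimal control, for feedback design [11] and for counting switches [12]. We know of no earlier result relating the switch-off time to Diophantine approximation.

Several of our tools are borrowed. Differentiating the product of state and adjoint is standard [13]. The adjoint bound adapts an argument of [6]. The comparison point in Lemma 4.3 is a convexified form of the point of least running cost used in [3]. The dual fuel norm goes back to Neustadt [14], the farthest-point argument to Straszewicz [15], and the filling-time estimate on the torus to [16, 17]; see also [18].

**Organisation.** Section 2 sets up the problem, Section 3 states the theorems and Section 4 proves them. Section 5 gives three examples.

## 2. Controlled SA-NODEs and the optimal control problem

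Let $U\subset\mathbb R^m$ be compact and convex with $0$ in its interior. Let $Q$ be symmetric positive definite and $\lambda>0$. Given a starting time $t_{\rm in}\ge0$ and $y_0\in\mathbb R^d$, we minimise
$$J_T=\int_0^T\Big(\tfrac12y^\top Qy+\lambda|u|_1\Big)dt$$
over measurable $u:[0,T]\to U$, subject to
$$\dot y=f(y,t_{\rm in}+t)+G(y,t_{\rm in}+t)u,\qquad y(0)=y_0.$$

**(H1)** The maps $f,G$ and their $y$-derivatives are continuous, and these derivatives are bounded. There are $\kappa>0$ and $C^3$ maps $f_\infty,G_\infty$, with $f_\infty(0)=0$, such that on every ball
$$\|f(\cdot,t)-f_\infty\|_{C^1}+\|G(\cdot,t)-G_\infty\|_{C^1}=O(e^{-2\kappa t}).$$

For networks (1) with tanh or logistic activation, only $f_\infty(0)=0$ is a restriction: each neuron is either autonomous or saturates exponentially. Under (H1), minimisers exist by the direct method. They need not be unique.

**(H2)** The matrices $A=Df_\infty(0)$ and $B=G_\infty(0)$ satisfy the Kalman rank condition.

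Write $\mathbb R^d=E_-\oplus E_c\oplus E_+$ for the stable, central and unstable subspaces of $A$, and $P_c$ for the spectral projection on $E_c$.

**(H3)** The eigenvalues of $A$ on $i\mathbb R$ are semisimple. For every $z\in E_c$, the trigonometric polynomial $t\mapsto e^{-tA}P_cD^2f_\infty(0)[e^{tA}z,e^{tA}z]$ has mean zero.

The second requirement holds if $f_\infty$ is odd, in particular if it is linear. It also holds if the imaginary eigenvalues are $\pm i\omega_1,\dots,\pm i\omega_n$ with rationally independent $\omega_j$.

**The switch-off time.** Put $\tau(u)=\inf\{t\in[0,T]:u=0\text{ a.e. on }(t,T)\}$. Fix any $R>0$ and define
$$T^*(T)=\sup\{\tau(u):\ t_{\rm in}\ge0,\ y_0\in\mathbb R^d,\ u\text{ optimal},\ J_T\le R\}.$$
For autonomous systems the starting time plays no role. Constants $c,C>0$ may depend on $f,G,Q,\lambda,U,R$. They do not depend on $T$, $t_{\rm in}$, $y_0$ or the minimiser.

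**Two invariants of $(A,B)$.** Assume (H2), (H3) and $E_c\neq\{0\}$. Let $b_1,\dots,b_m$ be the columns of $P_cB$, and put
$$\mathcal O_j=\overline{\{\pm e^{tA}b_j:t\in\mathbb R\}},\qquad \mathcal K=\operatorname{conv}\bigcup_j\mathcal O_j.$$
Call actuator $j$ *essential* if $b_j$ is an extreme point of $\mathcal K$. A single actuator is always essential.

The frequencies of $t\mapsto e^{tA}b_j$ generate a subgroup of $\mathbb R$. Let $n_j$ be its rank and $\omega^j\in\mathbb R^{n_j}$ a basis. Set
$$\nu_j=\inf\Big\{a>0:\inf_{k\in\mathbb Z^{n_j}\setminus\{0\}}|k|^a|k\cdot\omega^j|>0\Big\}\in[0,\infty].$$
This does not depend on the basis, and it is $0$ when $n_j\le1$. Dirichlet's theorem gives $\nu_j\ge n_j-1$. For $n_j\ge2$, equality holds for almost every frequency vector. Define
$$n=\max_{j\text{ essential}}n_j,\qquad \nu=\max_{j\text{ essential}}\nu_j.$$

## 3. Main results

**Theorem 3.1 (Switch-off law).** Assume (H1)–(H3). In the following statements, $T$ is large and $y$ is any optimal trajectory of cost at most $R$.

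1. If $E_c=\{0\}$, then $T^*(T)\le C$ and $|y(t)|\le Ce^{-ct}$.
2. If $E_c\ne\{0\}$ and $n\le1$, then $T^*(T)\le C\log T$ and $|y(t)|\le C(e^{-ct}+1/T)$.
3. If $n\ge2$, put $\beta=\frac{n-1}{n+1}$. Then $T^*(T)=o(T)$, $\limsup_{T\to\infty}T^{-\beta}T^*(T)>0$, and
$$\limsup_{T\to\infty}\frac{\log T^*(T)}{\log T}=\frac{\nu}{\nu+2},$$
where the right side means $1$ if $\nu=\infty$. If $\nu=n-1$, then $T^*(T)=T^{\beta+o(1)}$.
4. If $n\ge2$ and $\inf_{k\ne0}|k|^{n-1}|k\cdot\omega^j|>0$ for every essential $j$, then
$$cT^\beta\le T^*(T)\le CT^\beta,\qquad |y(t)|\le C\big((1+t)^{-1/\beta}+1/T\big).$$

These lower bounds concern the worst case, in which the data may depend on $T$. The next result removes that dependence for linear undamped systems.

**Theorem 3.2 (A fixed initial state).** Let $f=Ay$, $G=B$, $m=1$, $U=[-M,M]$ and $E_c=\mathbb R^d$. Assume the hypotheses of Theorem 3.1(4). Then every sphere of positive radius centred at $0$ contains a point $y_0$ whose optimal control $u_T$ satisfies
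$$\tau(u_T)\asymp T^{(n-1)/(n+1)}\qquad\text{for all large }T.$$

**Theorem 3.3 (Jordan blocks).** Let $f=Ay$ and $G=B$ satisfy (H2). If $A$ has an eigenvalue on $i\mathbb R$ that is not semisimple, then $T^*(T)\ge cT$ for all large $T$.

Theorem 3.1 follows from estimates that need no arithmetic assumption. For $q\in E_c$ define
$$b(t)=e^{-tA}P_cB,\qquad \|q\|_*=\sup_{t\in\mathbb R}|b(t)^\top q|_\infty,\qquad 
\varepsilon(L)=1-\min_{\|q\|_*=1}\ \max_{0\le t\le L}|b(t)^\top q|_\infty.$$
By (H2), $\|\cdot\|_*$ is a norm. It is the support function of $\mathcal K$. The function $\varepsilon$ is continuous, nonincreasing and independent of the choice of coordinates. It tends to $0$ by almost periodicity. It is unchanged if $[0,L]$ is replaced by any interval of length $L$.

For $S\ge1$ put
$$\Lambda(S)=\min\{L\ge1:\varepsilon(L)\le L/S\},\qquad \Sigma(S)=\sum_{j\ge0,\ 2^j\le S}\Lambda(2^j).$$
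Both functions are nondecreasing and $o(S)$. Since $\Lambda(2S)\le2\Lambda(S)$, we have $\Lambda\le2\Sigma$.

**Theorem 3.4.** Assume (H1)–(H3) and $E_c\ne\{0\}$. For all large $T$:

- **(a)** every optimal trajectory of cost at most $R$ satisfies $|y(t)|\le C/S$ whenever $1\le S\le T$ and $C\Sigma(S)\le t\le T$;
- **(b)** $T^*(T)\le C\Sigma(T)$;
- **(c)** with $\tau_T=\max\{1,T^*(T)\}$, we have $\varepsilon(\tau_T)\le\varepsilon(L)+(L+C)/T$ for every $L\ge0$.

## 4. Proofs

In Sections 4.1–4.4 we assume (H1)–(H3) and $T\ge1$, and $(y,u)$ is an optimal pair of cost at most $R$.

Choose linear coordinates in which $E_-,E_c,E_+$ are orthogonal and, for $z\in E_c$, $|z|^2$ is the mean of $(e^{tA}z)^\top Qe^{tA}z$. Then $A$ is skew on $E_c$, and
$$Q_c(t)=e^{-tA}P_cQe^{tA}\big|_{E_c}$$
is a trigonometric polynomial with mean $I$. We write $y=y_-+y_c+y_+$ and $y_h=y_-+y_+$, and similarly for other vectors.

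### 4.1. The optimality system and uniform bounds

Since the final state is free, Pontryagin's principle holds in normal form. The adjoint solves
$$-\dot p=\big(D_yf+D_y(Gu)\big)^\top p+Qy,\qquad p(T)=0.$$
With $\phi=G^\top p$, the value $u(t)$ minimises $\langle\phi(t),v\rangle+\lambda|v|_1$ over $v\in U$ for almost every $t$. Comparison with $v=0$ gives
$$\langle\phi,u\rangle\le-\lambda|u|_1,\qquad\text{so } u=0\text{ where }|\phi|_\infty<\lambda.\tag{2}$$
If $|\phi|_\infty>\lambda$, the minimum is negative, and by homogeneity it is attained only on $\partial U$. Hence
$$|u|_1\ge c\quad\text{a.e. where }|\phi|_\infty>\lambda.\tag{3}$$

Define
$$\eta(t)=e^{-\kappa(t_{\rm in}+t)},\quad W(t)=\int_t^T(|y|^2+|u|_1),\quad r=|y|+|p_+|+\eta,\quad \rho(t)=\max_{[t,T]}r.$$

**Lemma 4.1.** We have $|y|+|p|\le C$ and $\rho\le Cr$. For $0\le t\le t'\le T$,
$$W(t)+|p_h(t)|+\int_t^T(|y_h|+\rho^2)\le C\rho(t),\tag{4}$$
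$$\int_t^{t'}\rho^2\le C\rho(t)^2+C\int_t^{t'}|y_c|^2.\tag{5}$$

*Proof.* **Step 1: boundedness.** The cost bound gives a point with $|y|\le C$ in every unit interval. By Gronwall's lemma, $y$ is bounded. Therefore
$$\begin{aligned}\dot y&=Ay+g,\qquad |g|\le C(|u|+|y|^2+\eta^2),\\ -\dot p&=A^\top p+Qy+O\big((|y|+|u|+\eta^2)|p|\big).\end{aligned}\tag{6}$$

Call $I=[l,l+1]\subset[0,T]$, with $l$ an integer, good if $\int_I(|y|^2+|u|+\eta^2)\le\delta^2$. At most $C/\delta^2$ intervals are not good. On a good interval, (6) gives
$$\int_I\big|\phi(t)-B^\top e^{-(t-l)A^\top}p(l)\big|\,dt\le C\delta(1+|p(l)|).$$
For small $\delta$, (3) shows that $|\phi|_\infty\le\lambda$ on at least half of $I$.

By (H2), $t\mapsto B^\top e^{-tA^\top}\xi$ is a nonzero analytic function for every $\xi\neq0$. By compactness of the unit sphere, its $L^1$ norm on any subset of $[0,1]$ of measure at least $1/2$ is at least $c|\xi|$. Thus
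$$c|p(l)|\le C+C\delta(1+|p(l)|).$$
Fixing $\delta$ small bounds $p(l)$. Every time lies within a bounded distance of a good interval or of $T$, so Gronwall's lemma bounds $p$ everywhere.

**Step 2: the remaining cost.** Choose $K$ with $A+BK$ Hurwitz. If $|y(t)|+\eta(t)$ is small, the feedback $u=Ky$ is admissible from time $t$ on. Its trajectory at time $s$ is bounded by $C(|y(t)|+\eta(t))e^{-c(s-t)}$. Since the tail of an optimal pair is optimal,
$$W(t)\le C(|y(t)|+\eta(t)).$$
If $|y(t)|+\eta(t)$ is not small, the same bound follows from $W\le C$.

**Step 3: the unstable component at the final time.** Fix $t$ and put $r=r(t)$, $Y=|y_+(T)|$ and $v(s)=e^{(s-T)A}y_+(T)$. By Step 2, $\int_t^T|g|\le Cr$.

Integrate the equations for $y_-,y_c,p_+$ forward from $t$, and those for $y_+,p_-,p_c$ backward from $T$. For $s\in[t,T]$ this gives
$$|y(s)-v(s)|\le Cr,\quad |p_h(s)|\le C(r+Y),\quad |p(s)|\le C(1+T-s)(r+Y).\tag{7}$$

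We claim that $Y\le Cr$. If $T-t\le1$, this follows from (7) at $s=t$. If $r$ is not small, it follows from Step 1.

In the remaining case, $Y^2\le C\int_{T-1}^T|v|^2\le Cr$, so $Y$ is small too. Integrate
$$\frac d{ds}\langle p,v\rangle=-\langle Qy,v\rangle+O\big((|y|+|u|+\eta^2)|p||v|\big)$$
over $[t,T]$. The boundary term $\langle p_+(t),v(t)\rangle$ and the contributions of $y-v$, $u$ and $\eta^2$ are $O(rY)$. Hence
$$cY^2\le\int_t^T\langle Qv,v\rangle\le CrY+C\int_t^T|p||v|^2\le CrY+C(r+Y)Y^2.$$
Absorbing the last term proves the claim. Now (7) gives $\rho\le Cr$ and $|p_h|\le C\rho$.

**Step 4: integral bounds.** The same variation of constants formulas and Young's convolution inequality give
$$\int_t^T|y_h|\le C\rho(t),\qquad \int_t^{t'}|p_+|^2\le C\rho(t)^2+C\int_t^{t'}|y|^2.$$
In particular, $\int_t^T(|y_h|^2+\eta^2)\le C\rho(t)^2$. Together with $\rho\le Cr$, this proves (5). Finally, (5) and Step 2 give $\int_t^T\rho^2\le C\rho(t)$. ∎

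*Proof of Theorem 3.1(1).* If $E_c=\{0\}$, then (5) gives $H\rho(t+H)^2\le C\rho(t)^2$. Thus $\rho$ halves over each interval of a fixed length, and $\rho(t)\le Ce^{-ct}$. By (4), $|\phi|\le C\rho$, so (2) bounds $\tau(u)$. ∎

From now on $E_c\ne\{0\}$.

### 4.2. Reduction to a linear system

Put $x=e^{-tA}y_c$ and $\pi=e^{-tA}p_c$, and define
$$z(t)=x(T)-\int_t^Tb(s)u(s)\,ds,\qquad q(t)=\int_t^Tz(s)\,ds.$$
Then $\dot z=bu$, $\dot q=-z$ and $q(T)=0$ hold exactly.

**Lemma 4.2.** On $[0,T]$ we have $|x-z|\le C\rho^2$ and $|\pi-q|+|\phi-b^\top q|\le C\rho$. In particular, $|z|\le C\rho$ and $|q|\le C$.

*Proof.* We use first-order averaging. For $w,w'\in E_c$ let
$$N(t)[w,w']=\tfrac12e^{-tA}P_cD^2f_\infty(0)[e^{tA}w,e^{tA}w'].$$
Taylor expansion and the bound $|p_h|\le C\rho$ give
$$\begin{aligned}\dot x&=bu+N[x,x]+O\big(\rho(|y_h|+|u|+\rho^2)+\eta^2\big),\\ -\dot\pi&=Q_cx+2N[x,\cdot]^\top\pi+O(|y_h|+|u|+\rho^2).\end{aligned}$$
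By (4), the two remainders have integrals $O(\rho(t)^2)$ and $O(\rho(t))$ over $[t,T]$. Moreover, $|\dot x|\le C(|u|+\rho^2)$ and $|\dot\pi|\le C(|u|+\rho)$, so
$$\int_t^T(|\dot x|+|x||\dot\pi|)\le C\rho(t).$$

By (H3) and polarisation, $N$ has a bounded primitive. So does $Q_c-I$. Integration by parts yields
$$\int_t^TN[x,x]=O(\rho(t)^2),\qquad \int_t^T\big((Q_c-I)x+2N[x,\cdot]^\top\pi\big)=O(\rho(t)).$$
Hence $x-z=O(\rho^2)$. Using (4) again,
$$\pi(t)=\int_t^Tx+O(\rho(t))=q(t)+O(\rho(t)).$$
Finally, $\phi=B^\top p_c+O(\rho)=b^\top\pi+O(\rho)$. ∎

Fix $t$ and $\zeta\in E_c$, and put $F=\int_t^T|u|_1$. Differentiating $\langle q,z-\zeta\rangle$ and using (2) and Lemma 4.2, we obtain
$$\int_t^T\langle z,z-\zeta\rangle+(\lambda-C\rho(t))F\le\langle q(t),z(t)-\zeta\rangle.\tag{8}$$
The upper and lower bounds come from two different choices of $\zeta$.

### 4.3. Upper bounds

**Lemma 4.3.** Let $t\le T/2$ and $1\le L\le H\le T-t$. Put $\Delta=\varepsilon(L)+L\rho(t)$. Let $\zeta$ be the point of least norm in the convex hull of $z([t,T])$. Then
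$$\|q(t)\|_*\le\lambda+C\Delta,\qquad \int_t^T|z-\zeta|^2\le C\Delta\rho(t),\tag{9}$$
and, for a constant $C_0\ge1$,
$$\rho(t+H)^2\le \frac{C_0\Delta\rho(t)}H+\frac{C_0}{T^2}.\tag{10}$$

*Proof.* Since $q$ is bounded, it suffices to prove the first bound when $\rho(t)$ is small. By (3) and (4), the subset of $[t,T]$ where $|\phi|_\infty>\lambda$ has measure at most $C\rho(t)$. Each $s\in[t,t+L]$ is therefore within $C\rho(t)$ of some $s'\in[t,t+L]$ with $|\phi(s')|_\infty\le\lambda$.

Since $|q(s')-q(t)|\le CL\rho(t)$, Lemma 4.2 gives $|b(s)^\top q(t)|_\infty\le\lambda+CL\rho(t)$. Maximising over $s$,
$$(1-\varepsilon(L))\|q(t)\|_*\le\lambda+CL\rho(t).$$
This proves the first bound in (9).

For $s\ge t$ we have
$$\langle q(t),z(t)-z(s)\rangle=-\int_t^s\langle b^\top q(t),u\rangle\le\|q(t)\|_*F.$$
By convexity, the same bound holds with $\zeta$ in place of $z(s)$. The choice of $\zeta$ gives $\langle\zeta,z-\zeta\rangle\ge0$ on $[t,T]$, and hence $\langle z,z-\zeta\rangle\ge|z-\zeta|^2$. Now (8) and $F\le C\rho(t)$ prove the second bound in (9).

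Integrating $|\zeta|^2\le\langle z,\zeta\rangle$ gives $(T-t)|\zeta|^2\le\langle q(t),\zeta\rangle$, so $|\zeta|\le C/T$. Thus
$$|y_c|\le|z-\zeta|+C/T+C\rho^2.$$
Insert this in (5) with $t'=t+H$. By (4), $\int_t^T\rho^4\le C\rho(t)^2$. Since $\rho(t)\le\Delta$ and $\rho$ is nonincreasing, (10) follows. ∎

*Proof of Theorem 3.4(a).* Choose a constant $D\ge\sqrt{8C_0}$ with $\rho(0)\le D$. Set $t_0=0$, and set $t_{j+1}=t_j+16C_0\Lambda(2^j)$ as long as $2^j\le T$. For large $T$ all these times are at most $T/4$, since $\Sigma(T)=o(T)$.

Suppose $\rho(t_j)\le D2^{-j}$. Apply (10) with $L=\Lambda(2^j)$ and $H=16C_0L$. Then $\Delta\le2DL2^{-j}$, so
$$\rho(t_{j+1})^2\le\tfrac18D^24^{-j}+C_04^{-j}\le D^24^{-j-1}.$$
By induction, $\rho(16C_0\Sigma(S))\le D/S$ for $1\le S\le T$. ∎

*Proof of Theorem 3.4(b).* Put $\bar t=16C_0\Sigma(T)$, $T'=T-\bar t$ and $L=\Lambda(T)$. Since $\rho(\bar t)\le D/T$, (9) gives
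$$\|q(\bar t)\|_*\le\lambda+\frac{CL}T,\qquad \int_{\bar t}^T|z-\zeta|^2\le\frac{CL}{T^2}.$$
For $0\le h\le T'$, the Cauchy–Schwarz inequality yields
$$q(\bar t+h)-\Big(1-\frac h{T'}\Big)q(\bar t)=\frac h{T'}\int_{\bar t}^T(z-\zeta)-\int_{\bar t}^{\bar t+h}(z-\zeta)=O\Big(\frac{\sqrt{hL}}T\Big).$$
By Lemma 4.2,
$$|\phi(\bar t+h)|_\infty\le\lambda-\frac{\lambda h-CL-C\sqrt{hL}}T.$$
The right side is less than $\lambda$ once $h$ exceeds a fixed multiple of $L$. By (2), $\tau(u)\le\bar t+CL\le C\Sigma(T)$. ∎

### 4.4. The lower bound

*Proof of Theorem 3.4(c).* Let $\xi\in E_c$ satisfy
$$\lambda_\xi:=\max_{[0,\tau_T]}|b^\top\xi|_\infty\le\lambda.$$
Since $\tau_T\ge1$, (H2) gives $|\xi|\le C$. Choose $t_{\rm in}$ so that $\eta(0)\le1/T$.

Minimise $J_T$ jointly over the control and over $y_0\in\xi/T+E_+$. A minimiser exists, because bounded cost implies a bounded trajectory. The feedback from Step 2 of Lemma 4.1 shows that its cost is at most $C/T\le R$. It is optimal for its own initial state, so $u=0$ on $(\tau_T,T)$.

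Transversality gives $p_+(0)=0$. Backward integration of (6) gives
$$|y_+(0)|\le Ce^{-cT}+C\int_0^T|g|\le C/T.$$
Thus $r(0)\le C/T$. By Lemmas 4.1 and 4.2,
$$\rho(0)\le C/T,\qquad z(0)=\xi/T+O(T^{-2}),$$
with constants independent of $\xi$.

Apply (8) with $t=0$ and $\zeta=z(0)$. Its right side vanishes. Since $u$ is supported in $[0,\tau_T]$,
$$\int_0^T\langle z,z-\zeta\rangle\ge\int_0^T\langle\zeta,z-\zeta\rangle=\int_0^T(T-s)\langle b^\top\zeta,u\rangle\,ds\ge-(\lambda_\xi+C/T)F.$$
Hence $(\lambda-\lambda_\xi-C_1/T)F\le0$, with $C_1$ independent of $\xi$.

Now take $\xi$ in a direction that attains the minimum defining $\varepsilon(\tau_T)$. Scale it so that
$$\lambda_\xi=(1-\varepsilon(\tau_T))\|\xi\|_*=\lambda-2C_1/T.$$
Then $F=0$. Consequently $q(t)=(1-t/T)\xi+O(1/T)$, and (3) gives $|\phi|_\infty\le\lambda$ on all of $[0,T]$. For $L\le T$ it follows that
$$(1-L/T)(1-\varepsilon(L))\|\xi\|_*\le\lambda+C/T.$$
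Subtract the last two displays and use $\|\xi\|_*\ge\lambda/2$. This gives (c) for $L\le T$. For $L>T$, (c) is trivial. ∎

### 4.5. The arithmetic estimates

Let $\mathbb T^l=\mathbb R^l/2\pi\mathbb Z^l$. Denote by $\delta_j(L)$ the covering radius in $\mathbb T^{n_j}$ of the segment $\{t\omega^j:0\le t\le L\}$.

**Lemma 4.4.** Let $L\ge1$.

1. We have $\varepsilon(L)\le C\max_{j\text{ essential}}\delta_j(L)^2$.
2. If $a>0$ and $|k\cdot\omega^j|\ge\gamma|k|^{-a}$ for all $k\ne0$, with $\gamma>0$, then $\delta_j(L)\le C_{a,\gamma}L^{-1/a}$.
3. If $j$ is essential and $n_j\ge2$, then $\delta_j(L)\ge cL^{-1/(n_j-1)}$ and $\varepsilon(L)\ge cL^{-2/(n_j-1)}$. Moreover, $\varepsilon(L)\ge c|k|^{-2}$ for every $k\neq0$ with $mL|k\cdot\omega^j|\le1$.

*Proof.* Write $e^{-tA}b_j=h_j(t\omega^j)$, where $h_j$ is a trigonometric polynomial on $\mathbb T^{n_j}$. Then
$$|h_j(\theta)-h_j(\theta')|^2=\sum_lc_l\,|e^{ik_l\cdot(\theta-\theta')}-1|^2,$$
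where $c_l>0$ and the vectors $k_l$ generate $\mathbb Z^{n_j}$. So $h_j$ is a bi-Lipschitz embedding.

Let $\mathcal G$ be the closure of $\{\pm e^{tA}|_{E_c}\}$. This group of isometries preserves $\mathcal K$ and acts transitively on each $\mathcal O_j=\pm h_j(\mathbb T^{n_j})$. Hence the extreme points of $\mathcal K$ are exactly the points of the essential orbits.

(1) The maximum of $\langle q,\cdot\rangle$ on $\mathcal K$ is attained at some $\pm h_j(\theta)$ with $j$ essential. The point $\theta$ is critical for $\langle q,h_j(\cdot)\rangle$, so Taylor's formula gives the claim.

(2) This is the filling estimate of [16, 17]. We recall a Fourier proof. Write $l=n_j$ and $\omega=\omega^j$. Take smooth functions $\psi$ and $\chi$ of integral one, supported in the unit ball of $\mathbb R^l$ and in $(0,1)$ respectively.

Suppose the segment misses the ball of centre $\theta$ and radius $\delta$. Periodise $\psi((\cdot-\theta)/\delta)$, evaluate it at $t\omega$, and integrate against $\chi(t/L)$. This gives
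$$\sum_k\hat\psi(\delta k)\hat\chi(-Lk\cdot\omega)e^{-ik\cdot\theta}=0,\qquad\text{so}\qquad 1\le C\sum_{k\ne0}|(\delta k,Lk\cdot\omega)|^{-l-2}.$$
If $\gamma L\delta^a\ge D^{1+a}$, the points $(\delta k,Lk\cdot\omega)$ form a $D$-separated subgroup of $\mathbb R^{l+1}$. The last sum is then $O(D^{-l-2})$, which is impossible for a large fixed $D$.

(3) Let $\mathcal F$ be the set of points of $\mathcal K$ that are farthest from some $w\in E_c$. If $x$ is farthest from $w$, then
$$\langle x-w,x-x'\rangle\ge\tfrac12|x-x'|^2\qquad\text{for all }x'\in\mathcal K.\tag{11}$$
So $\mathcal F$ consists of extreme points. It is $\mathcal G$-invariant, hence a union of orbits $\mathcal O_i$, hence closed.

Taking $w=-sq$ and letting $s\to\infty$ in (11) shows that every linear functional attains its maximum over $\mathcal K$ on $\mathcal F$. Thus $\operatorname{conv}\mathcal F=\mathcal K$, and $\mathcal F$ contains every essential orbit.

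By $\mathcal G$-invariance, (11) holds at every $x\in\mathcal O_j$ with $|x-w|$ equal to a positive constant. Testing the definition of $\varepsilon$ with $q=x-w$ gives
$$\varepsilon(L)\ge c\operatorname{dist}(x,\mathcal S_L)^2,\qquad \mathcal S_L=\{\pm e^{-tA}b_i:0\le t\le L,\ 1\le i\le m\}.$$

Each of the $2m$ arcs of $\mathcal S_L$ either lies in $h_j(\mathbb T^{n_j})$ or stays at a fixed positive distance from it. Therefore $\varepsilon(L)\ge c\delta^2$, where $\delta\le\delta_j(L)$ is the covering radius of a union of at most $2m$ translates of the segment.

A volume comparison gives $1\le CL\delta^{n_j-1}$, which proves the first two claims. If $mL|k\cdot\omega^j|\le1$, the map $\theta\mapsto k\cdot\theta$ sends the union into at most $2m$ arcs of $\mathbb T^1$ with total length at most $2$. Hence $\delta\ge c/|k|$. ∎

### 4.6. Proof of Theorem 3.1(2)–(4)

If $n\le1$, Lemma 4.4(1) gives $\varepsilon(L)=0$ for large $L$. Thus $\Sigma(S)\le C\log(2S)$, and Theorem 3.4(a,b) gives statement (2).

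Let $n\ge2$. Theorem 3.4(b) gives $T^*(T)=o(T)$. Suppose every essential $\omega^j$ satisfies the hypothesis of Lemma 4.4(2) with exponent $a$. Then $\varepsilon(L)\le CL^{-2/a}$, so $\Sigma(S)\le CS^{a/(a+2)}$. Theorem 3.4(c) with $L=T^{a/(a+2)}$, together with Lemma 4.4(3), gives
$$c\,\tau_T^{-2/(n-1)}\le\varepsilon(\tau_T)\le CT^{-2/(a+2)}.$$
Therefore
$$cT^{(n-1)/(a+2)}\le T^*(T)\le CT^{a/(a+2)}.$$
Taking $a=n-1$ and using Theorem 3.4(a) proves statement (4). Letting $a\downarrow\nu$ proves the upper bound on the exponent in statement (3), and the assertion for $\nu=n-1$.

It remains to prove the two lower bounds in statement (3). Suppose $\tau_T\le\alpha T^\vartheta$ for all large $T$, where $\alpha>0$ and $0<\vartheta<1$. Theorem 3.4(c) with $L=\sqrt T$ shows that $\varepsilon(\tau_T)\to0$. With $L=\tau_{2T}$ it gives, for large $T$,
$$\varepsilon(\tau_T)-\varepsilon(\tau_{2T})\le3\alpha T^{\vartheta-1}.$$
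Summing over $T,2T,4T,\dots$ gives $\varepsilon(\alpha T^\vartheta)\le C_\vartheta\alpha T^{\vartheta-1}$. Equivalently,
$$\varepsilon(L)\le C_\vartheta\,\alpha^{1/\vartheta}L^{-(1-\vartheta)/\vartheta}\qquad\text{for large }L.\tag{12}$$

For $\vartheta=\beta$ we have $(1-\vartheta)/\vartheta=2/(n-1)$, and Lemma 4.4(3) forces $\alpha\ge c$. Hence $\limsup T^{-\beta}T^*(T)>0$.

For general $\vartheta$, let $j$ be essential with $n_j\ge2$, and let $|k\cdot\omega^j|$ be small and nonzero. Apply (12) and Lemma 4.4(3) with $L=1/(m|k\cdot\omega^j|)$. This gives $|k\cdot\omega^j|\ge c|k|^{-2\vartheta/(1-\vartheta)}$. Thus $\nu\le2\vartheta/(1-\vartheta)$, that is, $\vartheta\ge\nu/(\nu+2)$. ∎

### 4.7. Proof of Theorem 3.2

For linear systems the problem is convex, so the optimality system is also sufficient. By strict convexity in $y$, the optimal trajectory is unique. By weak compactness of the controls, it depends continuously on $y_0$ in $C([0,T])$.

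Fix the sphere. Since $A$ is skew and (H2) holds, an admissible control can reduce $|y|$ by a fixed amount in each unit of time, until it reaches $0$. The optimal costs on the sphere are therefore bounded by some $R$, and Theorem 3.1(4) applies. This gives the upper bound.

Here $x=z$, $\phi=b^\top\pi$ and $\pi(t)=\int_t^TQ_cz$. The norm $|b(t)|=|b|$ is constant. Put
$$e_T=T^{\beta-1}=T^{-2/(n+1)},\qquad \xi_T(y_0)=Tz(T),\qquad \xi_*=\lambda b(-1)/|b|^2.$$
Then $|\xi_T|\le C$ and $\|\xi_*\|_*=\lambda$.

**Step 1: the last active time.** For large $T$ the optimal control is nonzero, since the free trajectory costs at least $cT$. At $\tau=\tau(u)\le CT^\beta$ we have $|\phi(\tau)|=\lambda$.

On $[\tau,T]$ we have $|\phi|\le\lambda$ and $\pi(t)=(1-t/T)\xi_T+O(1/T)$. Using the window $[\tau,\tau+T^\beta]$ and $\varepsilon(T^\beta)\le Ce_T$, we get
$$\lambda-Ce_T\le|b(\tau)^\top\xi_T|\le\|\xi_T\|_*\le\lambda+Ce_T.\tag{13}$$

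**Step 2: the choice of $y_0$.** For each horizon $S$, the map $\xi_S$ is continuous and odd. Apply the Borsuk–Ulam theorem to its projection on $\xi_*^\perp$. This gives a point $y_0^S$ of the sphere with $\xi_S(y_0^S)=\alpha_S\xi_*$, where we may take $\alpha_S\ge0$. By (13), $\alpha_S\to1$. Let $y_0$ be the limit of $y_0^S$ along a sequence $S\to\infty$.

**Step 3: comparison of horizons.** Fix a large $T$. Starting from $y_0^S$, let $(z,\pi,u)$ be the solution with horizon $T$, and $(z',\pi',u')$ the solution with horizon $S$. The minimum condition gives $(\phi-\phi')(u-u')\le0$. Differentiating $\langle\pi-\pi',z-z'\rangle$ therefore yields
$$\int_0^T\langle Q_c(z-z'),z-z'\rangle\le\langle\pi'(T),z(T)-z'(T)\rangle.\tag{14}$$

By Theorem 3.1(4), $|z'(t)|\le C(t^{-1/\beta}+1/S)$, and $z'=\alpha_S\xi_*/S$ after time $CS^\beta$. Also $T^{1-1/\beta}\le e_T$. So, as $S\to\infty$,
$$\pi'(T)=\xi_*+O(e_T)+o(1),\qquad T|z'(T)|+\int_{T^\beta}^T|z'|\le Ce_T+o(1).$$
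On $[CT^\beta,T]$ we have $z=\xi_T(y_0^S)/T$. Restricting the integral in (14) to this interval shows that it is at least
$$\big(|\xi_T(y_0^S)|^2-Ce_T\big)/T-o(1).$$

Let $S\to\infty$ and write $\xi=\xi_T(y_0)$. We obtain $|\xi|^2\le\langle\xi_*,\xi\rangle+Ce_T$, or equivalently
$$|\xi-\xi_*|^2\le|\xi_*|^2-|\xi|^2+Ce_T.$$

**Step 4: a close return.** Let $\tau=\tau(u_T)$ for the initial state $y_0$. By (13), one of the vectors $\tilde\xi=\pm\lambda b(\tau)/|b|^2$ satisfies
$$|\xi-\tilde\xi|^2\le|\xi|^2-|\xi_*|^2+Ce_T.$$
Adding the last two displays gives $|{\pm b(\tau)}-b(-1)|\le C\sqrt{e_T}$. Applying the isometry $\pm e^{-(\tau+1)A}$ once more gives $|b(2\tau+1)-b(-1)|\le C\sqrt{e_T}$.

Put $L=2\tau+2$. Then $L\omega^1$ is within $C\sqrt{e_T}$ of $0$ in $\mathbb T^n$. For every integer $l\ge1$ it follows that
$$\delta_1(L)\le\delta_1(lL)+Cl\sqrt{e_T}.$$
By Lemma 4.4, $\delta_1(L)\asymp L^{-1/(n-1)}$. A large fixed $l$ therefore gives $L^{-1/(n-1)}\le C\sqrt{e_T}$. Hence $\tau\ge cT^\beta$ for all large $T$. ∎

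### 4.8. Proof of Theorem 3.3

Use coordinates in which $E_-,E_c,E_+$ are orthogonal. Let $\ell\ge2$ be the largest size of a Jordan block on $i\mathbb R$, and let $i\omega$ be its eigenvalue. Choose a generalised eigenvector $w$ of $A^\top$ of order $\ell$ for $i\omega$, real if $\omega=0$. Put
$$w_1=(A^\top-i\omega)^{\ell-2}w,\qquad w_0=(A^\top-i\omega)w_1.$$
Since $w_0$ is an eigenvector of $A^\top$, (H2) gives $B^\top w_0\ne0$.

Consider a free trajectory $y=e^{tA}y_0$ and its adjoint $p(t)=\int_t^Te^{(s-t)A^\top}Qy\,ds$. The map $y_0\mapsto p(0)$ is positive definite, so we can choose $y_0$ with $p(0)=\operatorname{Re}w_1$.

The function $e^{-i\omega t}w^\top y(t)$ is a polynomial of degree less than $\ell$. Its derivative of order $\ell-2$ at $0$ is $w_1^\top y_0$. Equivalence of norms on polynomials and scaling give
$$\int_0^Ty^\top Qy=\operatorname{Re}\,w_1^\top y_0\le CT^{3/2-\ell}\|y\|_{L^2}.$$
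Hence $\|y\|_{L^2}\le CT^{3/2-\ell}$.

Since $p_+(0)=0$ and $p_-(T)=0$, we have $|p_h|\le C\|y\|_{L^2}$. Forward integration of $p_c$ gives
$$p_c(t)=\operatorname{Re}\big(e^{-i\omega t}(w_1-tw_0)\big)+O\big((1+t)^{\ell-1/2}T^{3/2-\ell}\big).$$
Therefore
$$\phi(t)=-t\operatorname{Re}(e^{-i\omega t}B^\top w_0)+O\big(1+t\sqrt{t/T}\big).$$
It follows that $\max_{[0,t]}|\phi|_\infty\asymp t$ for $C\le t\le cT$. So there is $c_1>0$ such that, for large $T$, the maximum of $|\phi|_\infty$ over $[0,c_1T]$ is strictly smaller than its maximum over $[0,T]$.

Rescale $y_0$, by a factor $O(1/T)$, so that the latter maximum equals $\lambda$. Then $u=0$ is optimal for $y_0$, and its cost tends to $0$ as $T\to\infty$.

For the initial state $(1+\delta)y_0$ with $\delta>0$, the zero control violates (3), so every optimal control is nonzero. For small $\delta$, continuity gives $|\phi|_\infty<\lambda$ on $[0,c_1T]$, so the control vanishes there. Hence $\tau(u)\ge c_1T$. ∎

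## 5. Examples

### 5.1. Two oscillators and one actuator

Consider the tanh network $\dot y=A\tanh(y)+Bu$ with
$$A=\operatorname{diag}(J,\omega J),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=(0,1,0,1)^\top,\qquad\omega>1.$$
The drift is odd and (H1)–(H3) hold. For every choice of $Q,\lambda,U$, Theorem 3.1 gives the following.

| Frequency ratio $\omega$ | Switch-off time $T^*(T)$ |
|---|---|
| rational | $O(\log T)$ |
| $\sqrt2$ | $\asymp T^{1/3}$ |
| almost every real number | $T^{1/3+o(1)}$ |
| irrationality exponent $\mu\in[2,\infty]$ | upper growth exponent $(\mu-1)/(\mu+1)$ |

Thus every exponent in $[1/3,1]$ occurs. Giving each oscillator its own actuator yields $O(\log T)$ for every $\omega$. Replacing $A$ by $A-\delta I$ with $\delta\neq0$ makes $T^*$ bounded.

### 5.2. The logarithm is attained

Take the scalar SA-NODE $\dot y=h(t)+u$, where $h(t)=1-\tanh(t_{\rm in}+t)$. Let $y_0=0$, $Q=1$ and $U=[-1,1]$, and keep $t_{\rm in}$ fixed. For large $T$ define $\tau$ by
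$$\int_\tau^T(T-t)h(t)\,dt=\lambda.$$
For $u=-h\mathbf 1_{[0,\tau]}$, the adjoint equals $\lambda$ on $[0,\tau]$ and lies in $[0,\lambda)$ afterwards. By convexity, this is the unique optimal control. Its cost is at most $R$ if $t_{\rm in}$ and $T$ are large.

Here $\tau=\frac12\log T+O(1)$, so the bound in Theorem 3.1(2) cannot be improved in general. This control also has no arc of full amplitude.

### 5.3. The resonance condition cannot be dropped

Take
$$\dot y_1=u_1,\qquad \dot y_2=\sin^2y_1+u_2,$$
with $Q=I$, $\lambda=100$ and $U=[-1,1]^2$. Then $A=0$ and $B=I$, and only the second part of (H3) fails. Let $a=10^4/T$ and $y_0=(0,-a)$.

One admissible strategy raises $y_1$ to $a/10$, coasts for a time $(100+o(1))/a$, and lowers $y_1$ so as to stop at the origin. It costs $(20+\frac12+\frac{50}3+o(1))a<40a$. Every optimal pair therefore satisfies $\int|u|_1\le0.4a$ and $|y_1|\le0.4a$. Consequently $y_2(1/a)\le-0.44a$.

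If $\tau(u)\le1/a$, then $y_2$ is affine on $[1/a,T]$. An affine function $v$ on $[0,H]$ satisfies $\int_0^Hv^2\ge Hv(0)^2/4$. The cost would then be at least
$$\tfrac18(T-1/a)(0.44a)^2>40a,$$
a contradiction. Hence $T^*(T)\ge10^{-4}T$ for all large $T$.

## References

[1] R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. *NeurIPS* 31, 2018.

[2] Z. Li, K. Liu, L. Liverani, E. Zuazua. Universal approximation of dynamical systems by semiautonomous neural ODEs and applications. *SIAM J. Numer. Anal.* 64:193–223, 2026.

[3] C. Esteve-Yagüe, B. Geshkovski. Sparsity in long-time control of neural ODEs. *Systems Control Lett.* 172:105452, 2023.

[4] D. P. Jha, R. K. George. Turnpike and sparse optimal control for semiautonomous neural ODEs. arXiv:2606.29343.

[5] E. Trélat, E. Zuazua. Turnpike in optimal control and beyond: a survey. arXiv:2503.20342.

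[6] A. Agrachev, B. Kazandjian. Optimal control for linear systems with $L^1$-norm cost. arXiv:2404.07913.

[7] N. Sakamoto, M. Nagahara. The turnpike property in the maximum hands-off control. arXiv:2004.14575.

[8] E. Casas, K. Kunisch. Stabilization by sparse controls for a class of semilinear parabolic equations. *SIAM J. Control Optim.* 55, 2017.

[9] D. Kalise, K. Kunisch, Z. Rao. Infinite horizon sparse optimal control. arXiv:1602.08931.

[10] A. Zuyev, E. Trélat. Polynomial turnpike property for a class of infinite-dimensional oscillating systems. arXiv:2603.02067.

[11] A. Ovseevich, A. Fedorov. Asymptotically optimal feedback control for a system of linear oscillators. arXiv:1611.09669.

[12] O. Dalin, A. Ovseevich, M. Margaliot. On the asymptotic switching density in time-optimal control of linear systems. arXiv:2609.07431.

[13] A. Porretta, E. Zuazua. Long time versus steady state optimal control. *SIAM J. Control Optim.* 51, 2013.

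[14] L. W. Neustadt. Optimization, a moment problem, and nonlinear programming. *J. SIAM Control* 2, 1964.

[15] S. Straszewicz. Über exponierte Punkte abgeschlossener Punktmengen. *Fund. Math.* 24, 1935.

[16] J. Bourgain, F. Golse, B. Wennberg. On the distribution of free path lengths for the periodic Lorentz gas. *Comm. Math. Phys.* 190, 1998.

[17] M. Berti, L. Biasco, P. Bolle. Drift in phase space: a new variational mechanism with optimal diffusion time. *J. Math. Pures Appl.* 82, 2003.

[18] H. S. Dumas, S. Fischler. Filling times for linear flow on the torus with truncated Diophantine conditions: a brief review and new proof. arXiv:2112.11786.
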